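\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{thm}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}

\title{A square-root law for estimating covariance blocks in sparse Cholesky models with unknown ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Cholesky models are fitted to many variables, but the fit is often used to study only some of them. Suppose that the inverse covariance matrix of a $p$-dimensional Gaussian vector has, in some ordering, a Cholesky factor with at most $d$ non-zero off-diagonal entries per row. We determine how well the covariance matrix of $m$ specified variables can be estimated from $n$ observations. For $2\le d\le p^{1/4}$, the minimax rate in probability under squared relative Frobenius loss is
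\[
\min\{m^2,\ \sqrt{mp}\,d\log p\}/n
\]
whenever this quantity is below a small constant. Knowing the ordering does not improve the worst-case rate. No eigenvalue, signal size or faithfulness condition is imposed. The upper bound comes from a covering lemma: the block implied by any well-fitting graph can be approximately recovered from about $\sqrt{mp}$ of its $p$ regressions and a short additional message. The estimator for an unknown ordering uses exhaustive search. For a known ordering we give a one-pass correction of a preliminary fit that attains the same rate in time $np^{O(d)}$. Started from the convex CSCS estimator, the correction takes $O(np^2m)$ operations and attains the rate when the variances are bounded above and the smallest eigenvalue of the covariance matrix is bounded below.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent
A large covariance matrix is often estimated in order to use a part of it. One may need the joint law of the proteins in one pathway, or of a set of portfolio returns, or the regression of one group of measurements on another. The remaining variables are of use only through the model that links them to the variables of interest. This paper determines how much they help when the model is a sparse Cholesky factor.

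Let $\bY^1,\dots,\bY^n$ be independent copies of $\bY\sim N_p({\bf 0},\Sigma)$, where $p\ge3$ and $\Sigma$ is positive definite, and let $S=n^{-1}\sum_j\bY^j(\bY^j)^t$. Write $\Sigma^{-1}=L^tL$, with $L$ lower triangular and with positive diagonal. Equivalently,
\begin{equation}\label{eq:sem}
Y_i=(\beta^i)^t\bY+\sigma_iZ_i,\qquad 1\le i\le p,
\end{equation}
where $\beta^i$ is supported on $\{1,\dots,i-1\}$, the vector $\bZ=L\bY$ is standard normal, and the $i^{th}$ row of $L$ is $(e_i-\beta^i)^t/\sigma_i$. The support of $\beta^i$ is the set of parents of $i$ in a directed acyclic graph (DAG). For $1\le d\le p$, let $\mathcal{C}_{p,d}$ be the set of $\Sigma$ for which each variable has at most $d$ parents. Let $\mathcal{U}_{p,d}$ be the set of $\Sigma$ that belong to $\mathcal{C}_{p,d}$ after some permutation of the variables. These classes describe a known and an unknown ordering respectively.

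Given an $m\times p$ matrix $A$ of rank $m$, we wish to estimate the \emph{block} $\Psi=A\Sigma A^t$. When $A$ selects coordinates, this is a principal submatrix of $\Sigma$. We use the loss
\begin{equation}\label{eq:loss}
\ell(\hat\Psi,\Psi)=\|\Psi^{-1/2}\hat\Psi\Psi^{-1/2}-I_m\|_F^2 .
\end{equation}
When it is at most $1/4$, this loss is within constant factors of the Kullback--Leibler divergence, in either direction, between the true and fitted laws of $A\bY$.

Most of the literature concerns the whole matrix or its graph. Huang et al.\ \cite{HLPL} and Shojaie and Michailidis \cite{SM} introduced $\ell_1$ penalized estimators. Khare, Oh, Rahman and Rajaratnam \cite{KORR} obtained a jointly convex criterion, Convex Sparse Cholesky Selection (CSCS), which minimizes
\begin{equation}\label{eq:cscs}
\tr(L^tLS)-2\log|L|+\lambda\sum_{j<i}|L_{ij}| .
\end{equation}
They proved consistency for $L$ under eigenvalue, incoherence and signal size conditions. In their call center example, large gains in likelihood came with only small gains in forecasting, which suggests that fitting the whole law and estimating a chosen feature of it are different problems. Verzelen \cite{V} found the minimax Kullback--Leibler rate for the whole matrix under a known ordering. Over $\mathcal{C}_{p,d}$ it is of order $pd\log p/n$ when $d$ is at most a small power of $p$. Van de Geer and B\"uhlmann \cite{GB} analyzed $\ell_0$ penalized likelihood for an unknown ordering under eigenvalue conditions. Cao et al.\ \cite{CKG} and Lee et al.\ \cite{LLL} proved spectral norm bounds. These control all blocks, but require bounded eigenvalues and few children as well as few parents.

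Without such conditions there are two evident ways to estimate a block. The sample block $ASA^t$ ignores the model and has expected loss $m(m+1)/n$. A fit of the whole matrix gives a bound of order $pd\log p/n$, because marginalization does not increase divergence. One might hope for $md\log p/n$, since roughly this rate is available when the graph is known (Lemma \ref{lem:known}) and variable selection usually costs only a logarithm.

We show that the answer, for $2\le d\le p^{1/4}$ and as long as it is small, is
\begin{equation}\label{eq:rate}
r=\frac{\min\{m^2,\ \sqrt{mp}\,d\log p\}}{n}.
\end{equation}
The second term is the geometric mean of $md\log p$ and $pd\log p$. The upper bound holds over $\mathcal{U}_{p,d}$ for every $A$. The lower bound already holds over $\mathcal{C}_{p,d}$ for a principal submatrix. For example, let $d\geq 2$ be fixed and $m=\sqrt p$. The two bounds above need at least of order $p$ observations to become small, whereas $p^{3/4}\log p$ is the necessary and sufficient order.

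We also give an efficient method for a known ordering, which corrects a preliminary fit in a direction determined by $A$. Table \ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & Sample & CSCS & Alg.\ \ref{alg:select} & Alg.\ \ref{alg:correct}, & Alg.\ \ref{alg:correct},\\
{\bf Property} & block & & & subset start & CSCS start\\\hline
Ordering not needed & + & & + & & \\\hline
No eigenvalue conditions & + & & + & + & \\\hline
Polynomial time for fixed $d$ & + & + & & + & +\\\hline
Polynomial time for all $d$ & + & + & & & +\\\hline
Loss of order $r$ for large blocks & & & + & + & +\\\hline
\end{tabular}
\caption{A ``+'' marks a property that is established. A block is large if $m^2>\sqrt{mp}\,d\log p$. For other blocks the sample block has loss of order $r$.}
\label{tab}
\end{table}

Section \ref{sec:method} develops the two estimators and relates them to earlier techniques. Section \ref{sec:minimax} gives the upper and lower bounds. Proofs are in the supplemental document that follows the references. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $C$ and $c$ are positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

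\section{A covering approach for block estimation}\label{sec:method}

\subsection{The fit on the true graph}

\noindent
For a DAG $G$, let $\hat\Sigma_G=(\hat L_G^t\hat L_G)^{-1}$ be the maximum likelihood estimate. Row $i$ of $\hat L_G$ is $(e_i-\hat\beta^i)^t/\hat\sigma_i$, where $\hat\beta^i$ and $\hat\sigma_i^2$ are the coefficients and mean squared residual from the least squares regression of $Y_i$ on its parents. On the true graph the errors of these regressions are centered, and they largely cancel in a block.

\begin{lemma}\label{lem:known}
Let $0<\delta<1$. Suppose that \eqref{eq:sem} holds, in some ordering, with a graph $G$ of in-degree at most $d$, and that $n\ge C_\delta m(d+\log p)$. With probability at least $1-\delta$,
\[
\ell(A\hat\Sigma_GA^t,\Psi)\le C_\delta\frac{m(d+\log p)}n,\qquad
\KL\big(N({\bf 0},\Sigma)\,\|\,N({\bf 0},\hat\Sigma_G)\big)\le C_\delta\frac{p(d+\log p)}n .
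\]
\end{lemma}

\noindent
There are up to $\exp(pd\log p)$ graphs, and a union bound over them leads back to the rate for the whole matrix. We show next that the graphs which fit the data imply far fewer distinguishable blocks.

\subsection{The covering lemma}

\noindent
Put $B=\hat L_G\Sigma^{1/2}$ and $R=\Sigma^{1/2}A^t\Psi^{-1/2}$. Then $R^tR=I_m$, and the standardized block implied by $G$ is $R^t(B^tB)^{-1}R$. Each row of $B$ depends only on one vertex and its parents, so it comes from a list of at most $p^{d+1}$ vectors. If $G$ fits well, the rows are nearly orthonormal. The following lemma uses nothing else. In particular, it does not refer to an ordering.

\begin{lemma}[Covering]\label{lem:cover}
Let $\mathcal D\subset\mathbb R^p$ be a finite set of vectors of norm at most $2$, and put $k=\log(p|\mathcal D|)$. Let $R$ be a $p\times m$ matrix with orthonormal columns. Let $m\le t\le p$ and $0<\rho^2\le t/m$. Consider all invertible $p\times p$ matrices $B$ with rows in $\mathcal D$ such that $\Phi(B)=R^t(B^tB)^{-1}R$ has norm at most $8$ and the eigenvalues $\lambda_j$ of $BB^t-I$ satisfy
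\[
\sum_{j=1}^p\min(\lambda_j^2,1)\le\rho^2 .
\]
The matrices $\Phi(B)$ can be covered by at most $\exp\{C(tk+\rho^4k^2)\}$ Frobenius balls of radius $C\rho\sqrt{m/t}$.
\end{lemma}

\noindent
The proof approximates $\Phi(B)$ from about $t$ sampled rows of $B$. Sampling from $B^tB=\sum_ib_ib_i^t$ would not give the factor $\rho$, because this sum is close to the identity only through cancellation between its terms. We use instead the identity
\begin{equation}\label{eq:identity}
\Phi(B)=I-(BR)^t\big\{(I+E)^{-1}-(I+E)^{-2}\big\}BR,\qquad E=BB^t-I .
\end{equation}
Each entry of $E$ is determined by two rows of $B$. After a part of low rank has been removed, $E$ has Frobenius norm of order $\rho$, and all sampling errors are proportional to $\rho$.

We shall apply the lemma with $\rho^2$ of order $pk/n$. The squared radius $\rho^2m/t$ and the selection cost $tk/n$ then balance at $t=\sqrt{mp}$, which explains \eqref{eq:rate}.

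\subsection{A selection algorithm for an unknown ordering}

\noindent
Algorithm \ref{alg:select} discards the graphs that fit poorly, thins the list of remaining blocks, and chooses among them with fresh data. It does not construct the cover in Lemma \ref{lem:cover}, which serves only to bound the length of the thinned list.

\begin{algorithm}[ht]
\caption{(Block selection for an unknown ordering)}\label{alg:select}
\begin{algorithmic}[1]
\State Input: the data, $A$, $d$, and constants $\kappa_1,\kappa_2$
\State Form three disjoint parts of the data, each of size $\lfloor n/3\rfloor$
\State From part 1, compute the sample block $M$, and $\hat\Sigma_G$ for every DAG $G$ of in-degree at most $d$. Put $\|U\|_M=\|M^{-1/2}UM^{-1/2}\|_F$
\State Keep $G$ if the log-likelihood of $\hat\Sigma_G$ on part 2 is within $\kappa_1pd\log p$ of the largest, and $A\hat\Sigma_GA^t\preceq4M$. If no graph is kept, return $M$
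\State Among the blocks $A\hat\Sigma_GA^t$ kept, choose a maximal subset whose pairwise distances in $\|\cdot\|_M$ exceed $\kappa_2\sqrt r$
\State Return the member of this subset closest in $\|\cdot\|_M$ to the sample block of part 3
\end{algorithmic}
\end{algorithm}

\subsection{A correction algorithm for a known ordering}

\noindent
When the ordering is known, the search over graphs can be avoided. A \emph{start} consists of numbers $\hat\sigma_i>0$ and, for each $i$, candidate vectors $\beta^{i1},\dots,\beta^{iN}$ supported on $\{1,\dots,i-1\}$. Here $N\ge2$, and repetitions are allowed. Call the start \emph{$(b,\epsilon)$-accurate} if, for every $i$, the true $\beta^i$ is in the convex hull of its candidates and
\[
\max_j\|\Sigma^{1/2}(\beta^{ij}-\beta^i)\|\le b\hat\sigma_i,\qquad|\sigma_i/\hat\sigma_i-1|\le\epsilon .
\]
Algorithm \ref{alg:correct} keeps a weighted average of the candidates in each row. It updates row $i$ using a combination $\gamma_i$ of the residuals of rows $i,\dots,p$, chosen according to their effect on $A\bY$. The rows are thus coupled, in contrast to \eqref{eq:cscs}.

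\begin{algorithm}[ht]
\caption{(One-pass correction for a known ordering)}\label{alg:correct}
\begin{algorithmic}[1]
\State Input: a start, $b$, $A$, and $n$ observations independent of the start
\State Set $\theta=b\sqrt{p\log N/(mn)}$, $\alpha=\theta/(48b^2)$, and $w_{ij}=1/N$
\For{$s=1,\dots,n$}
\State Put $\bar\beta^i=\sum_jw_{ij}\beta^{ij}$, and let $L_s$ have rows $(e_i-\bar\beta^i)^t/\hat\sigma_i$
\State Put $F_s=L_s^{-t}A^t$, $\Psi_s=F_s^tF_s$ and $Q=F_s\Psi_s^{-1/2}$
\State Let $H$ be the upper triangular matrix with $H+H^t=2QQ^t$
\State Put $\gamma=H(I+H)^{-1}L_s\bY^s$ and $x_{ij}=\alpha\gamma_i(\beta^{ij}-\bar\beta^i)^t\bY^s/\hat\sigma_i$
\State Multiply $w_{ij}$ by $1+x_{ij}+x_{ij}^2/2$, and rescale so that $\sum_jw_{ij}=1$
\EndFor
\State Return $\hat\Psi=\Psi_s$ for $s$ drawn uniformly from $\{1,\dots,n\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:correct}
For every positive definite $\Sigma$ and every $(b,\epsilon)$-accurate start, the output of Algorithm \ref{alg:correct} satisfies
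\[
\E\min\{\ell(\hat\Psi,\Psi),1\}\le C\Big(b\sqrt{\frac{mp\log N}{n}}+m\epsilon^2\Big).
\]
\end{thm}

\noindent
Accurate starts can be obtained from best subset regression or from CSCS. For CSCS we need the following condition, which is weaker than bounded eigenvalues.
\begin{itemize}
\item (A1 - Conditioning) For a given $\kappa\ge1$, $\lambda_{\min}(\Sigma)\ge1/\kappa$ and $\max_j\Sigma_{jj}\le\kappa$.
\end{itemize}

\begin{lemma}\label{lem:start}
Let $\Sigma\in\mathcal C_{p,d}$ and $n\ge C_\delta d\log p$. Best subset regression yields a start with $N=p^{O(d)}$ that is $(b,\epsilon)$-accurate with probability at least $1-\delta$, for known values $b,\epsilon$ satisfying
\[
b\sqrt{\log N}\le C_\delta\,d\log p/\sqrt n,\qquad\epsilon^2\le C_\delta\,d\log p/n .
\]
Under (A1), CSCS with $\lambda$ a suitable multiple of $\sqrt{\log p/n}$ yields a start with $N=2p$ and the same properties. In that case all constants also depend on $\kappa$.
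\end{lemma}

\subsection{Tuning parameters and computational complexity}

\noindent
All tuning parameters are functions of $n,p,m,d,\delta$ and, for the CSCS start, $\kappa$. We do not study adaptation to $d$.

Algorithm \ref{alg:select} enumerates graphs and is not practical. One step of Algorithm \ref{alg:correct} takes $O(p^2m)$ arithmetic operations to compute $F_s$ and $QQ^t$, and $O(p^2)$ to compute $\gamma$. The CSCS candidates for a row differ from a common vector in one coordinate each, so their weights and averages are updated in $O(p^2)$ operations. The cost beyond solving \eqref{eq:cscs} is therefore $O(np^2m)$. With the subset start, the total cost is $np^{O(d)}$.

\subsection{Comparison and connections with existing techniques}

\noindent
Covering by random sampling is Maurey's method \cite{P}. We use it with the length-squared probabilities of Frieze, Kannan and Vempala \cite{FKV}, and we remove large eigenvalues by leverage score sampling as in \cite{DMM,AM}. The new step is to apply these tools through \eqref{eq:identity}, in such a way that the $m$ weights attached to a sampled row are computed from earlier samples and need not be recorded. The screening and selection steps follow Barron and Cover \cite{BC} and Birg\'e \cite{B}.

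Algorithm \ref{alg:correct} is a relative of the exponentiated gradient method \cite{KW}, with the exponential replaced by the polynomial used by Catoni \cite{Ca}. Its triangular filter is suggested by positive real conditions in recursive identification \cite{Lj}. The lower bound combines an Assouad-type argument with the second moment calculation for sparse mixtures (see \cite{ITV}).

In fixed dimension, composing the regressions of a correct recursive model is known to be efficient. See Guo and Perkovi\'c \cite{GP} for total effects, and Somalwar et al.\ \cite{SLPM} for a comparison with direct multi-step prediction. Lemma \ref{lem:known} is a finite sample statement in the same spirit. The next section shows how much of this benefit remains when the graph must be learned.

\section{Minimax properties}\label{sec:minimax}

\noindent
The results of this section hold for finite $n$ and $p$. Recall the rate $r$ from \eqref{eq:rate}. If $m^2\le\sqrt{mp}\,d\log p$, each estimator below is understood to be the sample block $ASA^t$.

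\begin{thm}[Upper bounds]\label{thm:upper}
For every $0<\delta<1$ there is a constant $C_\delta$ such that, for all $p,d,m,A$ and all $n$ with $C_\delta r\le1$, the inequality
\[
P_\Sigma\big(\ell(\hat\Psi,\Psi)\le C_\delta r\big)\ge1-\delta
\]
holds in each of the following cases.
\begin{itemize}
\item[(i)] $\Sigma\in\mathcal U_{p,d}$, and $\hat\Psi$ is given by Algorithm \ref{alg:select} with suitable $\kappa_1,\kappa_2$ depending only on $\delta$.
\item[(ii)] $\Sigma\in\mathcal C_{p,d}$, the subset start is computed from half of the data, and Algorithm \ref{alg:correct} is run on the other half.
\item[(iii)] $\Sigma\in\mathcal C_{p,d}$ satisfies (A1), and the CSCS start is used in the same way. Here $C_\delta$ also depends on $\kappa$.
\end{itemize}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $n\ge1$, $1\le m\le p$ and $2\le d\le p^{1/4}$.
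\begin{itemize}
\item[(i)] For some $A$ that selects $m$ coordinates, every estimator satisfies
\[
\sup_{\Sigma\in\mathcal C_{p,d}}P_\Sigma\big(\ell(\hat\Psi,\Psi)\ge c\min(r,1)\big)\ge c .
\]
\item[(ii)] For some $A$ of rank $m$, the same inequality holds over the members of $\mathcal C_{p,d}$ with eigenvalues in $[1/4,4]$, with $r$ replaced by $\min\{m^2,\sqrt{mp}\,d\}/n$.
\end{itemize}
\end{thm}

\noindent
The class $\mathcal U_{p,d}$ contains $\mathcal C_{p,d}$ and is invariant under permutations. Hence, in the common range of the two theorems, $r$ is the minimax rate over $\mathcal U_{p,d}$ for \emph{every} set of $m$ variables. Part (ii) of Theorem \ref{thm:lower} shows that, for general $A$, bounded eigenvalues can improve the worst-case rate by at most a factor $\log p$.

\section{Discussion}

\noindent
We have found the minimax rate for a covariance block in a row-sparse Cholesky model. For $2\le d\le p^{1/4}$ and small $r$, the results have the following consequences.
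\begin{itemize}
\item[(a)] The sample block is rate optimal for $m$ up to order $(pd^2\log^2p)^{1/3}$, and not beyond. For smaller blocks, sparsity gives no improvement in the worst-case rate.
\item[(b)] A block with $m=o(p/(d\log p)^2)$ can be estimated consistently in Kullback--Leibler divergence from $n=o(p)$ observations, without the ordering. By the chain rule, so can the conditional law of any part of the block given the rest of it.
\item[(c)] For large blocks, not knowing the graph multiplies the worst-case loss by at least a constant times $\sqrt{p/m}$. Not knowing the ordering then costs only a further constant.
\end{itemize}
We do not know whether the rate can be attained in polynomial time when the ordering is unknown. We also leave open the logarithmic factor under bounded eigenvalues, and the lower bound for $d=1$ and for $d>p^{1/4}$.

\begin{thebibliography}{99}\small
\bibitem{AM} A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. {\it NeurIPS}, 2015.
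\bibitem{BC} A. Barron and T. Cover. Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{B} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem{CKG} X. Cao, K. Khare and M. Ghosh. Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. {\it Ann. Statist.}, 47, 2019.
\bibitem{Ca} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, vol.\ I, 2001.
\bibitem{DMM} P. Drineas, M. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. {\it SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. {\it J. ACM}, 51, 2004.
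\bibitem{GP} F. R. Guo and E. Perkovi\'c. Efficient least squares for estimating total effects under linearity and causal sufficiency. arXiv:2008.03481.
\bibitem{HLPL} J. Huang, N. Liu, M. Pourahmadi and L. Liu. Covariance matrix selection and estimation via penalised normal likelihood. {\it Biometrika}, 93, 2006.
\bibitem{ITV} Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. {\it Electron. J. Stat.}, 4, 2010.
\bibitem{KORR} K. Khare, S. Oh, S. Rahman and B. Rajaratnam. A convex framework for high-dimensional sparse Cholesky based covariance estimation. arXiv:1610.02436.
\bibitem{KW} J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. {\it Inform. and Comput.}, 132, 1997.
\bibitem{LLL} K. Lee, J. Lee and L. Lin. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. {\it Ann. Statist.}, 47, 2019.
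\bibitem{Lj} L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. {\it IEEE Trans. Automat. Control}, 22, 1977.
\bibitem{P} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.}, 11, 2010.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.}, 18, 2013.
\bibitem{SM} A. Shojaie and G. Michailidis. Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. {\it Biometrika}, 97, 2010.
\bibitem{SLPM} A. Somalwar, B. Lee, G. Pappas and N. Matni. Learning with imperfect models: when multi-step prediction mitigates compounding error. arXiv:2504.01766.
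\bibitem{T} J. Tropp. User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.}, 12, 2012.
\bibitem{GB} S. van de Geer and P. B\"uhlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. {\it Ann. Statist.}, 41, 2013.
\bibitem{V} N. Verzelen. Adaptive estimation of covariance matrices via Cholesky decomposition. {\it Electron. J. Stat.}, 4, 2010.
\end{thebibliography}

\newpage
\appendix
\section*{Supplemental Document}

\section{Standard facts}

\begin{itemize}
\item[(F1)] \cite{DS} For $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix all lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
\item[(F2)] \cite{RV} If $S_0$ is the sample covariance matrix of $n$ standard normal vectors and $U$ is fixed, then $|\tr U(S_0-I)|\le C\|U\|_F(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$.
\item[(F3)] \cite{T} If $X_i$ are independent centered symmetric $p\times p$ matrices with $\|X_i\|\le a$ and $\|\sum_i\E X_i^2\|\le v$, then $P(\|\sum_iX_i\|\ge x)\le2p\exp\{-x^2/(2v+2ax/3)\}$.
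\item[(F4)] \cite{RWY} With probability at least $1-Ce^{-cn}$, all $u\in\mathbb R^p$ satisfy
\[
(u^tSu)^{1/2}\ge\tfrac14\|\Sigma^{1/2}u\|-9\big(\max_j\Sigma_{jj}\log p/n\big)^{1/2}\|u\|_1 .
\]
\end{itemize}
We also use an elementary inequality. If $F^tF=\Psi$ and $\hat F^t\hat F=\hat\Psi$, then $F\Psi^{-1/2}$ has orthonormal columns, and therefore
\begin{equation}\label{eq:factor}
x=\|(\hat F-F)\Psi^{-1/2}\|_F\le1\quad\Longrightarrow\quad\ell(\hat\Psi,\Psi)\le(2x+x^2)^2\le9x^2 .
\end{equation}

\section{Proof of Lemma \ref{lem:known}}

\noindent
Relabel the variables so that \eqref{eq:sem} holds. Let $J_i$ be the parent set of $i$, and let $\mathcal F_i$ be generated by the observations on the first $i$ variables. Put $\Delta_i=(\hat\beta^i-\beta^i)/\sigma_i$ if $S_{J_iJ_i}\succeq\Sigma_{J_iJ_i}/4$, and $\Delta_i=0$ otherwise. Given $\mathcal F_{i-1}$, the vector $\Delta_i$ is centered Gaussian and supported on $J_i$, where its covariance is at most $(4/n)(\Sigma_{J_iJ_i})^{-1}$.

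Let $\tilde L$ be obtained by subtracting $\Delta_i^t$ from row $i$ of $L$, for every $i$. For a fixed vector $a$, put $f=L^{-t}a$. Then
\[
\tilde L^{-t}a-f=\sum_if_i\,\tilde L^{-t}\Delta_i .
\]
By triangularity, $\tilde L^{-t}\Delta_i$ involves only the first $i-1$ rows of $\tilde L$. The summands are therefore martingale differences. Let
\[
\omega=\sup_{a\neq0}\ \E\|\tilde L^{-t}a\|^2/(a^t\Sigma a).
\]
This is finite because the entries of $\tilde L^{-1}$ are polynomials in the $\Delta_i$. Write $(\Sigma_{J_iJ_i})^{-1}$ as a sum of at most $d$ matrices $vv^t$ with $v^t\Sigma v=1$. This gives $\E\|\tilde L^{-t}\Delta_i\|^2\le4d\omega/n$, and hence
\[
\E\|\tilde L^{-t}a-f\|^2\le(4d\omega/n)\,a^t\Sigma a .
\]
Since $\E\tilde L^{-t}a=f$ and $\|f\|^2=a^t\Sigma a$, we get $\omega\le1+4d\omega/n$. Thus $\omega\le2$ when $n\ge8d$. Summing over the columns $a$ of $A^t\Psi^{-1/2}$, we obtain
\begin{equation}\label{eq:mart}
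\E\|(\tilde L^{-t}-L^{-t})A^t\Psi^{-1/2}\|_F^2\le8md/n .
\end{equation}

Next, $n\hat\sigma_i^2/\sigma_i^2$ has the $\chi^2_{n-|J_i|}$ distribution. By (F1) and a union bound, with probability at least $1-\delta/3$, no $\Delta_i$ has been truncated and $\max_i(\hat\sigma_i/\sigma_i-1)^2\le C_\delta(d+\log p)/n\le1/4$. On this event $\hat L_G^{-t}=\diag(\hat\sigma_i/\sigma_i)\tilde L^{-t}$. The first claim follows from \eqref{eq:mart}, Markov's inequality and \eqref{eq:factor}. On the same event, the divergence equals
\[
\sum_i\Big\{\log\frac{\hat\sigma_i}{\sigma_i}+\frac{\sigma_i^2(1+\Delta_i^t\Sigma\Delta_i)}{2\hat\sigma_i^2}-\frac12\Big\}
\le C\sum_i\Big\{\Big(\frac{\hat\sigma_i}{\sigma_i}-1\Big)^2+\Delta_i^t\Sigma\Delta_i\Big\}.
\]
Since $\E\Delta_i^t\Sigma\Delta_i\le4d/n$, Markov's inequality gives the second claim. \hfill$\Box$

\section{Proof of Lemma \ref{lem:cover}}

\noindent
Put $\zeta=\rho\sqrt{m/t}\le\min(1,\rho)$. To each admissible $B$ we attach a message from which $\Phi(B)$ can be recovered to within $C\zeta$. The \emph{cost} of a part of the message is the logarithm of the number of values it can take. It suffices to bound the total cost by $C(tk+\rho^4k^2)$. The decoding rule may depend on $\mathcal D,R,\rho$ and $t$, but not on $B$.

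The \emph{label} of row $i$ is the pair $(i,b_i)$, where $b_i^t$ is that row of $B$. A label costs $k$. A $p\times m$ matrix depending on $B$ is \emph{readable} if its $i^{th}$ row is a fixed function of the message and the label of row $i$. For the $p\times p$ matrices $E$ and $K$ below, readable means that entry $(i,j)$ is a fixed function of the message and the labels of rows $i$ and $j$. The matrices $P=BR$ and $E=BB^t-I$ are readable from the empty message.

\medskip\noindent{\it Step 1: Removing the large eigenvalues.}
Let $\tau=1/20$. Write $E=V\Lambda V^t+E_0$, where the diagonal matrix $\Lambda$ contains the $s$ eigenvalues of absolute value greater than $\tau$, and $V$ contains orthonormal eigenvectors for them. Then
\[
s\le\rho^2/\tau^2,\qquad\|E_0\|\le\tau,\qquad\|E_0\|_F\le\rho,\qquad E_0V=0,\qquad\|E\|\le4p .
\]
We construct a readable symmetric matrix $K$ and a readable matrix $P_0$ such that
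\begin{equation}\label{eq:deflate}
\|K\|\le\tfrac14,\quad\|K\|_F\le5\rho,\quad\|P_0\|\le3,\quad\rank(E-K)\le s,\quad\rank(P-P_0)\le s .
\end{equation}
If $s=0$, take $K=E$ and $P_0=P$. Suppose now that $s\ge1$, so that $\rho\ge\tau$.

Let $G=VV^t+|E_0|/\tau$, where $|E_0|=(E_0^2)^{1/2}$. Then $\|G\|\le1$ and $\tr G^2\le\rho^2/\tau^2$. Include each $i$ in a set $J$ independently with probability
\[
\pi_i=\min\{1,\ C_0(G^2)_{ii}\log p+1/p\},
\]
and put $D=\diag(1_{i\in J}/\pi_i)$. The matrix $G(D-I)G$ is a sum of independent centered terms to which (F3) applies with $a=v=1/(C_0\log p)$. For large $C_0$, (F3) and Markov's inequality show that some outcome has
\[
\|G(D-I)G\|\le\tfrac12,\qquad|J|\le C\rho^2\log p .
\]
Fix such an outcome. We have $GV=V$ and $E_0=\tau\,\mathrm{sign}(E_0)\,G$. Hence $\|V^tDV-I\|\le1/2$ and $\|E_0DV\|=\|E_0(D-I)V\|\le\tau/2$. The matrix $W=DV(V^tDV)^{-1}$ has non-zero rows only in $J$, and
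\[
\|W\|\le2p,\qquad\|E_0W\|\le\tau,\qquad EW=V\Lambda+E_0W .
\]
Put $H=\Lambda^{-1}V^tP$. Since $PP^t\preceq I+E$, we have $\|H\|^2\le(1+\tau)/\tau^2$ and $\|(I-VV^t)P\|^2\le1+\tau$. Now
\begin{align*}
E-EW\Lambda^{-1}W^tE&=E_0-E_0WV^t-VW^tE_0-E_0W\Lambda^{-1}W^tE_0,\\
P-EWH&=(I-VV^t)P-E_0WH .
\end{align*}
The first matrix has norm at most $4\tau=1/5$, and Frobenius norm at most $\rho+3\tau\sqrt s\le4\rho$. The second has norm at most $2\sqrt{1+\tau}$.

Define $K$ and $P_0$ by the two left sides, after rounding the entries of $W$, $\Lambda^{-1}$ and $H$ to multiples of $p^{-C_1}$. All factors have norms bounded by a fixed power of $p$. For large $C_1$, rounding therefore changes each left side by at most $\tau$ in Frobenius norm, and \eqref{eq:deflate} follows. Place $s$, $|J|$, the labels of the rows in $J$, and the three rounded matrices in the message. This makes $K$ and $P_0$ readable. The cost is at most
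\[
|J|k+C(|J|s+sm)\log p\le C(\rho^4k^2+tk),
\]
where we used $\rho\ge\tau$, $\log p\le k$ and $\rho^2m\le t$.

\medskip\noindent{\it Step 2: Reduction to a fixed point equation.}
Since $B$ is invertible, $P^t(I+E)^{-1}P=I$ and $P^t(I+E)^{-2}P=\Phi(B)$. This proves \eqref{eq:identity}. Replacing $E$ by $K$ changes the first inverse power by rank at most $s$, and the second by rank at most $2s$. Replacing $P$ by $P_0$ on both sides adds rank at most $2s$. With $X=(I+K)^{-1}P_0$, we obtain
\begin{equation}\label{eq:reduce}
X=P_0-KX,\qquad\Phi(B)=I-X^t(P_0-X)+\Xi,\qquad\rank\Xi\le5s .
\end{equation}
By \eqref{eq:deflate}, $\|X\|\le4$, $\|P_0-X\|\le1$ and $\|P_0-X\|_F\le\min(20\rho,\sqrt m)$. It follows that $\|\Xi\|\le13$.

\medskip\noindent{\it Step 3: A sampling operation.}
Let $Z$ be a readable $p\times m$ matrix with rows $z_i^t$ and $\|Z\|_F^2\le36m$. Let $F$ be any matrix with $p$ columns, and let $u$ be a positive integer. Make $u$ independent draws, each equal to $i$ with probability $\|z_i\|^2/(36m)$ and blank with the remaining probability. Put
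\[
Z^\sharp=\frac{36m}{u}\sum_{\text{non-blank draws }i}\frac{e_iz_i^t}{\|z_i\|^2}.
\]
Then $\E Z^\sharp=Z$ and $\E\|F(Z^\sharp-Z)\|_F^2\le(36m/u)\sum_i\|Fe_i\|^2$. Some outcome therefore satisfies
\begin{equation}\label{eq:sample}
\|F(Z^\sharp-Z)\|_F\le6\sqrt{m/u}\,\|F\|_F .
\end{equation}
Append the labels of these draws to the message, at cost at most $2uk$. Because $Z$ is readable, the message now determines the whole matrix $Z^\sharp$, and it contains the labels of its non-zero rows. Consequently $KZ^\sharp$ is readable. Moreover, for any readable $p\times m$ matrix $Z'$, the message determines $(Z^\sharp)^tZ'$.

\medskip\noindent{\it Step 4: Solving the fixed point equation.}
Let $\varepsilon_l=120\rho\sqrt m\,2^{-l}$, and let $l_0$ be the smallest integer $l\ge0$ with $\varepsilon_l\le2\sqrt m$. We construct readable matrices $X_l$, for $l\ge l_0$, with $\|X_l-X\|_F\le\varepsilon_l$. We can take $X_{l_0}=P_0$, because $\varepsilon_{l_0}\ge\min(20\rho,\sqrt m)$.

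Given $X_l$, we have $\|X_l\|_F\le6\sqrt m$. Apply Step 3 with $Z=X_l$, $F=K$ and $u=4^l$, and set $X_{l+1}=P_0-KX_l^\sharp$. This matrix is readable. By \eqref{eq:deflate}, \eqref{eq:reduce} and \eqref{eq:sample},
\[
\|X_{l+1}-X\|_F\le\varepsilon_l/4+30\rho\sqrt m\,2^{-l}=\varepsilon_{l+1}.
\]
Stop at the first $l\ge l_0$ with $4^l\ge t$, and call the result $\hat X$. At most $4t/3$ draws have been used, and $\Delta=\hat X-X$ satisfies $\|\Delta\|_F\le120\zeta$. Since $\zeta\le1$,
\[
\|\hat X^t(P_0-\hat X)-X^t(P_0-X)\|_F\le5\|\Delta\|_F+\|\Delta\|_F^2\le C\zeta .
\]
Also $\|P_0-\hat X\|_F\le140\rho$. Apply Step 3 once more, with $Z=\hat X$, $F=(P_0-\hat X)^t$ and $u=\lceil t\rceil$. The message then determines $(\hat X^\sharp)^t(P_0-\hat X)$, which is within $C\zeta$ of $X^t(P_0-X)$. The cost of this step is at most $Ctk$.

\medskip\noindent{\it Step 5: The low rank term.}
If $s=0$, then $\Xi=0$. Otherwise $\zeta\ge\tau/\sqrt p$. Write $\Xi=\Xi_1\Xi_2^t$, where the factors have $\min(5s,m)$ columns and entries bounded by $13$. Rounding them to multiples of $p^{-C}$ determines $\Xi$ to within $\zeta$. The cost is at most $Csm\log p\le Ctk$. By \eqref{eq:reduce}, the complete message determines $\Phi(B)$ to within $C\zeta$. \hfill$\Box$

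\section{Proof of Theorem \ref{thm:correct}}

\noindent
The claimed bound is $C(m\theta+m\epsilon^2)$, so we may assume that $\theta\le1$ and $\epsilon\le1/2$.

We first study the upper triangular matrix $K=H(I+H)^{-1}$. For every $u$ we have $u^tHu=\|Q^tu\|^2\ge0$, so $\|(I+H)^{-1}\|\le1$. Hence $\|K\|_F^2\le\|H\|_F^2\le2\|QQ^t\|_F^2=2m$. Given $\xi$, write $\xi=u+Hu$. Then $K\xi=Hu$ and $\xi^tK\xi=\|Q^tu\|^2+\|Hu\|^2$. It follows that
\begin{equation}\label{eq:passive}
\|K\xi\|^2\le\xi^tK\xi,\qquad\|Q^t\xi\|^2\le2\,\xi^tK\xi .
\end{equation}

Choose probability weights $w^*_{ij}$ with $\beta^i=\sum_jw_{ij}^*\beta^{ij}$. Consider step $s$, write $\bY=\bY^s$ and $\bZ=L\bY$, and let $\E_s$ denote expectation given the earlier observations. Put
\[
\phi_{ij}=(\beta^{ij}-\bar\beta^i)^t\bY/\hat\sigma_i,\qquad\xi_i=\sum_jw_{ij}^*\phi_{ij},\qquad D=\diag(\sigma_i/\hat\sigma_i).
\]
Then $\sum_jw_{ij}\phi_{ij}=0$, $\E_s\phi_{ij}^2\le4b^2$ and $L_s\bY=D\bZ+\xi$. Let $g_s=\E_s\xi^tK\xi$. Under $\E_s$, the variable $\xi_i$ is independent of $Z_i,\dots,Z_p$. Since $K$ is upper triangular, this and \eqref{eq:passive} give
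\begin{equation}\label{eq:moments}
\E_s\xi^t\gamma=g_s,\qquad\E_s\|\gamma\|^2\le2\|KD\|_F^2+2\E_s\|K\xi\|^2\le9m+2g_s .
\end{equation}

Let $\psi(x)=1+x+x^2/2$. Since $\psi(x)\psi(-x)\ge1$, we have $\log\psi(x)\ge x-x^2/2$ for all real $x$. Also $\log\sum_jw_{ij}\psi(x_{ij})\le\frac12\sum_jw_{ij}x_{ij}^2$. At step $s$, the potential $\sum_{i,j}w^*_{ij}\log(w^*_{ij}/w_{ij})$ therefore decreases by at least
\[
\alpha\,\xi^t\gamma-\tfrac12\sum_{i,j}(w_{ij}^*+w_{ij})x_{ij}^2 .
\]
The pair $(\gamma_i,\phi_{ij})$ is conditionally centered Gaussian, so $\E_sx_{ij}^2\le12\alpha^2b^2\E_s\gamma_i^2$. By \eqref{eq:moments} and $\alpha b^2\le1/48$, the expected decrease is at least $\alpha g_s/2-108\alpha^2b^2m$. The potential is non-negative and starts at no more than $p\log N$. Thus
\begin{equation}\label{eq:regret}
\frac1n\sum_s\E g_s\le\frac{2p\log N}{\alpha n}+216\alpha b^2m\le101\,m\theta .
\end{equation}

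Finally, let $F=L^{-t}A^t$. Since $F^t\bZ=A\bY=F_s^tL_s\bY$,
\[
y_s^2:=\|(F-F_s)\Psi_s^{-1/2}\|_F^2=\E_s\|Q^t(L_s\bY-\bZ)\|^2\le4g_s+2m\epsilon^2 .
\]
If $y_s\le1/2$, the singular values of $F\Psi_s^{-1/2}$ are at least $1/2$, so $\Psi_s\preceq4\Psi$. Then \eqref{eq:factor} applies with $x\le2y_s$. In all cases, $\min\{\ell(\Psi_s,\Psi),1\}\le36y_s^2$. Averaging over $s$ and using \eqref{eq:regret} completes the proof. \hfill$\Box$

\section{Proof of Lemma \ref{lem:start}}

\noindent
For $i=1$ all candidates are zero. Short lists are padded by repetition.

\medskip\noindent{\it The subset start.}
Let $\mathbb Y$ be the $n\times p$ data matrix, and let $z_i\in\mathbb R^n$ contain the values of $Z_i$. Let $\hat\beta^i$ minimize the residual sum of squares among vectors with at most $d$ non-zero entries in $\{1,\dots,i-1\}$, and let $n\hat\sigma_i^2$ be the minimum.

Put $h=C_\delta d\log p$, where we may assume $n\ge36h$. The vector $z_i$ is independent of the first $i-1$ columns of $\mathbb Y$. By (F1) and a union bound, the following hold with probability at least $1-\delta$:
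\begin{itemize}
\item $\|\Sigma^{1/2}v\|\le2\|\mathbb Yv\|/\sqrt n$ for all $v$ with at most $2d$ non-zero entries;
\item for every $i$, the projection of $z_i$ on the span of any $2d$ or fewer earlier columns has norm at most $\sqrt h$;
\item $|\,\|z_i\|-\sqrt n\,|\le\sqrt h$ for every $i$.
\end{itemize}
Comparing the residuals at $\hat\beta^i$ and $\beta^i$ gives $\|\mathbb Y(\hat\beta^i-\beta^i)\|\le2\sigma_i\sqrt h$. Hence $|\hat\sigma_i/\sigma_i-1|\le3\sqrt{h/n}\le1/2$ and $\|\mathbb Y(\hat\beta^i-\beta^i)\|\le4\hat\sigma_i\sqrt h$.

For each non-empty $J\subset\{1,\dots,i-1\}$ with $|J|\le2d$, take a $1/2$-net, with at most $5^{2d}$ points, of the unit sphere of $\mathbb R^J$ in the norm $\|\mathbb Yv\|$. Its convex hull contains the ball of radius $1/2$. Use as candidates the vectors $\hat\beta^i+8\hat\sigma_i\sqrt h\,v$, with $v$ in one of these nets. This start is accurate with $b=24\sqrt{h/n}$, $\epsilon=6\sqrt{h/n}$ and $N=(5p)^{2d}$.

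\medskip\noindent{\it The CSCS start.}
In this part $C$ may depend on $\delta$ and $\kappa$. Row $i$ of a CSCS estimate is a minimizer $\hat\eta$ of $f(\eta)+\lambda\sum_{j<i}|\eta_j|$, where $f(\eta)=\eta^tS\eta-2\log\eta_i$ and $\eta$ is supported on $\{1,\dots,i\}$ \cite{KORR}. Let $\bar\eta$ be the true row, $J$ its support, and $u=\hat\eta-\bar\eta$.

For $j\le i$, the $j^{th}$ partial derivative of $f$ at $\bar\eta$ is twice the centered sample mean of $Y_jZ_i$. By (F2), all these derivatives are at most $\lambda/2$ in absolute value with probability at least $1-\delta/2$, when $\lambda=C\sqrt{\log p/n}$. Optimality of $\hat\eta$ and convexity of $-\log$ then give
\[
u^tSu\le\tfrac32\lambda\|u_J\|_1-\tfrac12\lambda\|u_{J^c}\|_1 .
\]
Thus $\|u\|_1\le4\sqrt{d+1}\,\|u\|$. On the event in (F4), (A1) and $n\ge Cd\log p$ imply $u^tSu\ge\|u\|^2/(64\kappa)$. Therefore $\|u\|\le C\sqrt d\,\lambda$ and $\|u\|_1\le Cd\lambda$.

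Define $\hat\sigma_i$ and $\hat\beta^i$ by $\hat\eta=(e_i-\hat\beta^i)/\hat\sigma_i$. Then $|\sigma_i/\hat\sigma_i-1|=\sigma_i|u_i|\le C\sqrt d\,\lambda=:\epsilon$. Since $\|\bar\eta\|^2\le\kappa$,
\[
\|\beta^i-\hat\beta^i\|_1/\hat\sigma_i\le\|u\|_1+\epsilon\sqrt{d\kappa}\le Cd\lambda=:b' .
\]
The candidates $\hat\beta^i\pm b'\hat\sigma_ie_j$, for $j<i$, form an accurate start with $b=2\sqrt\kappa\,b'$ and $N=2p$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:upper}}

\noindent
Put $k=d\log p$ and $t=\sqrt{mp}$. If $m^2\le tk$, the result follows from $\E\,\ell(ASA^t,\Psi)=m(m+1)/n$. Assume from now on that $tk<m^2$, so that $r=tk/n$. Parts (ii) and (iii) follow from Lemma \ref{lem:start}, Theorem \ref{thm:correct} and Markov's inequality, because $m\le t$.

We prove (i). Each of the events below is arranged to fail with probability at most $\delta/10$. Taking the constant in the hypothesis $C_\delta r\le1$ large enough ensures all the smallness conditions that we use. Let $n_0=\lfloor n/3\rfloor$, and let $G^*$ be a true graph of in-degree at most $d$.

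\medskip\noindent{\it Part 1 of the data.}
By (F1), $\Psi/2\preceq M\preceq2\Psi$. Hence $\|U\|_M$ is within a factor $2$ of $\|\Psi^{-1/2}U\Psi^{-1/2}\|_F$. Let $S_1$ be the sample covariance matrix of this part. By (F1) and a union bound, $v^t\Sigma v\le4v^tS_1v$ for all $v$ with at most $d+1$ non-zero entries. Each row $v^t$ of each $\hat L_G$ satisfies $v^tS_1v=1$. The rows of the matrices $B_G=\hat L_G\Sigma^{1/2}$ therefore lie in a set $\mathcal D$ of at most $p^{d+1}$ vectors of norm at most $2$, and $\log(p|\mathcal D|)\le3k$.

By Lemma \ref{lem:known}, the fit on $G^*$ has divergence at most $C_\delta pk/n$ from the true law, and
\begin{equation}\label{eq:star}
\ell(A\hat\Sigma_{G^*}A^t,\Psi)\le C_\delta r\le1 .
\end{equation}
In particular, $A\hat\Sigma_{G^*}A^t\preceq2\Psi\preceq4M$.

\medskip\noindent{\it Part 2 of the data.}
Condition on part 1. Let $T_G$ be the log-likelihood ratio of $\hat\Sigma_G$ to $\Sigma$ on part 2. Then $\E e^{T_G}=1$ and $\E e^{T_G/2}=e^{-n_0h_G}$, where
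\[
h_G=\frac12\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}}\ge c\sum_j\min\{(\mu_j-1)^2,1\}
\]
and the $\mu_j$ are the eigenvalues of $B_GB_G^t$. There are at most $e^{pk}$ graphs. By Markov's inequality and a union bound, all of them satisfy
\[
T_G\le C_\delta pk,\qquad T_G/2+n_0h_G\le C_\delta pk .
\]
Moreover, $\E(-T_{G^*})_+\le-\E T_{G^*}+\E e^{T_{G^*}}\le C_\delta pk$. Another use of Markov's inequality gives $T_{G^*}\ge-C_\delta pk$. For large $\kappa_1$, the graph $G^*$ is therefore kept. Every kept graph has $T_G\ge T_{G^*}-\kappa_1pk$, and hence
\[
\sum_j\min\{(\mu_j-1)^2,1\}\le\rho^2:=C_\delta pk/n .
\]
It also has $A\hat\Sigma_GA^t\preceq8\Psi$.

We have $\rho^2m/t=C_\delta r\le1$, so Lemma \ref{lem:cover} applies with $R=\Sigma^{1/2}A^t\Psi^{-1/2}$. Since $\rho^2\le t/m<m/k$, we also have $\rho^4k^2\le tk$. The kept blocks are thus covered by $e^{Ctk}$ balls of radius $C_\delta\sqrt r$ in $\|\cdot\|_M$. For large $\kappa_2$, each ball contains at most one member of the subset chosen in line 5 of the algorithm. That subset has at most $e^{Cnr}$ members. By maximality and \eqref{eq:star}, one of them, say $\Psi^\circ$, satisfies $\|\Psi^\circ-\Psi\|_M\le C_\delta\sqrt r$.

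\medskip\noindent{\it Part 3 of the data.}
Condition on the first two parts, and let $M_3$ be the sample block of part 3. Expanding $\|\hat\Psi-M_3\|_M^2\le\|\Psi^\circ-M_3\|_M^2$ gives
\[
\|\hat\Psi-\Psi^\circ\|_M\le2\|\Psi^\circ-\Psi\|_M+2\max_U|\langle U,M_3-\Psi\rangle_M| ,
\]
where $U$ ranges over the unit directions from $\Psi^\circ$ to the other members. By (F2) with $x=C_\delta nr$ and a union bound, the maximum is at most $C_\delta\sqrt r$. Hence $\ell(\hat\Psi,\Psi)\le C_\delta r$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}}

\noindent
Let $p_0$ be a large absolute constant. If $m=1$ or $p<p_0$, then $r\le C/n$. Both claims then follow from Le Cam's two-point method, applied to $I_p$ and $\diag(1+n^{-1/2},1,\dots,1)$ with $A$ selecting the first $m$ coordinates. Assume that $m\ge2$ and $p\ge p_0$. We prove (i), and indicate the changes for (ii) at the end.

\medskip\noindent{\it Step 1: Parameters.}
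Let $m'=\lfloor m/2\rfloor$. Choose positive integers
\[
d'\le d,\qquad w\le\tfrac1{16}\log_2p,\qquad\nu\le\max\{1,\sqrt{p/(4m')}\}
\]
so that $D=d'w\nu$ is as large as possible subject to $D\le m'$. Raising one factor by one at most doubles the product. Hence either $D>m'/2$ or all three factors take their largest values. In both cases
\[
M:=m'D\ge c\min\{m^2,\sqrt{mp}\,d\log p\}.
\]
An estimator may ignore observations, so it suffices to prove a lower bound $cM/n$ for $n\ge M$. Put $\tau=1/20$ and $\mu=\tau/(4\sqrt n)$.

\medskip\noindent{\it Step 2: A code.}
Draw $N_0=256\cdot2^w$ independent uniform words from $\mathbb Z_\nu^w$. Let $\mathcal X$ be the multiset of their $\nu N_0$ shifts by multiples of $(1,\dots,1)$. Each coordinate of a uniform member of $\mathcal X$ is exactly uniform. Let $a(x,x')$ be the number of coordinates in which two words agree. For shifts of different original words, it is Binomial$(w,1/\nu)$. For two shifts of the same word, it is $w$ if the shifts coincide and $0$ otherwise. The average of $e^{\tau^2a(x,x')}$ over $\mathcal X^2$ thus has expectation at most
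\[
\{1+(e^{\tau^2}-1)/\nu\}^w+e^{\tau^2w}/(\nu N_0).
\]
Since $e^{\tau^2}-1\le1/256$, we can fix a code for which
\begin{equation}\label{eq:code}
\log\frac1{|\mathcal X|^2}\sum_{x,x'}e^{\tau^2a(x,x')}\le\frac{w(e^{\tau^2}-1)}{\nu}+\frac{e^{\tau^2w}}{\nu N_0}\le\frac{w}{128\nu}.
\end{equation}

\medskip\noindent{\it Step 3: The models.}
A \emph{gate} is a variable equal to a known linear combination of at most two earlier variables, plus independent $N(0,\varepsilon^2)$ noise. The variables appear in the following order.
\begin{itemize}
\item There are $D$ independent standard normal \emph{sources} $U_{l,j,y}$, with $l\le d'$, $j\le w$ and $y\in\mathbb Z_\nu$.
\item For each $l\le d'$, $x\in\mathcal X$ and $s\in\{\pm1\}^w$, a chain of $w$ gates computes a variable $T_{l,x,s}$, equal to $\sum_js_jU_{l,j,x_j}$ up to gate noise.
\item There are $m'$ groups of $\nu^2$ \emph{children}, described below.
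\item For each group, a chain of $\nu^2-1$ gates computes its \emph{total}, equal to $\nu^{-1}$ times the sum of its children up to gate noise. If $\nu=1$, the total is the child itself.
\end{itemize}
The first two items use at most $Cp^{7/8}\log p\le p/2$ variables. The last two use $m'(2\nu^2-1)\le p/2$. All remaining variables are independent standard normal. Let $A$ select the sources, the totals, and any $m-D-m'$ further coordinates.

The prior is as follows. Draw $M$ independent uniform signs $u_{g,l,j,y}$, one for each group $g$ and each source. For each $l$, each child in group $g$ independently draws a uniform $x\in\mathcal X$. It takes as a parent the variable $T_{l,x,s}$ with $s_j=u_{g,l,j,x_j}$. The child equals $\mu$ times the sum of its $d'$ parents, plus standard normal noise. Since $d\ge2$, all these models belong to $\mathcal C_{p,d}$ for every $\varepsilon>0$.

Let $\Theta$ be the matrix of covariances of the children with the sources, and let $\Gamma$ be that of the totals with the sources. The $M$ entries of $\Gamma$ are
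\[
\Gamma_{g,(l,j,y)}=\mu\,u_{g,l,j,y}\,N_{g,l,j,y}/\nu ,
\]
where $N_{g,l,j,y}$ counts the children of group $g$ whose $l^{th}$ word has $x_j=y$. Each count is Binomial$(\nu^2,1/\nu)$. By Cantelli's inequality, it is less than $\nu/4$ with probability at most $4/13$.

For fixed $(l,j)$, the $\nu$ columns of $\Theta$ have disjoint supports, whose sizes are Binomial$(m'\nu^2,1/\nu)$. The largest size has expectation at most $m'\nu+\sqrt{m'\nu^2}\le2m'\nu$. Summing over $(l,j)$ gives $\E\|\Theta\|^2\le2\mu^2M$, so
\begin{equation}\label{eq:norm}
P(\|\Theta\|>1)\le1/3200 .
\end{equation}
If $\|\Theta\|\le1$ and $\varepsilon$ is small, the covariance matrix of the sources and totals has norm at most $5$. The loss \eqref{eq:loss} does not increase on passing to a principal submatrix. Writing $\hat\Gamma$ for the part of $\hat\Psi$ that corresponds to $\Gamma$, we then have
\begin{equation}\label{eq:cross}
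\ell(\hat\Psi,\Psi)\ge\|\hat\Gamma-\Gamma\|_F^2/25 .
\end{equation}

\medskip\noindent{\it Step 4: The information about the signs.}
The gate coefficients are known. The data are therefore equivalent to the observations on the sources, the children and the standardized gate noises. As $\varepsilon\to0$, the law of these observations converges in total variation, uniformly over our finite family. In the limit the gate noises are independent of everything else, and the data for child $i$ are $\mathbb U\theta_i+N({\bf 0},I_n)$. Here $\mathbb U$ is the $n\times D$ matrix of source observations and $\theta_i^t$ is a row of $\Theta$. We work first in this limiting experiment.

By (F1) and $D\le n$, we have $\|\mathbb U\|\le4\sqrt n$ with probability at least $1/2$. Condition on such a $\mathbb U$, which is independent of the parameters. The data for child $i$ can be generated from
\[
v_i=4\sqrt n\,\theta_i+N({\bf 0},I_D)
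\]
by multiplying by $\mathbb U/(4\sqrt n)$ and adding independent $N({\bf 0},I_n-\mathbb U\mathbb U^t/(16n))$ noise.

Given the signs, the $m'\nu^2d'$ pieces of the $v_i$, one for each child and each $l$, are independent. Each is a mixture over $x\in\mathcal X$ of normal laws with identity covariance. The means for $x$ and $x'$ have inner product $\tau^2a(x,x')$. By the inequality $\KL\le\log(1+\chi^2)$, the divergence of a piece from the standard normal law is at most the left side of \eqref{eq:code}. The mutual information between the signs and the data is therefore at most
\[
m'\nu^2d'\cdot w/(128\nu)=M/128 .
\]
The signs are independent, so the same bound holds for the sum of their individual informations $I_1,\dots,I_M$. By Pinsker's inequality, sign $j$ is guessed correctly with probability at most $(1+\sqrt{2I_j})/2$. By the Cauchy--Schwarz inequality, any rule makes at least $7M/16$ errors in expectation.

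\medskip\noindent{\it Step 5: Conclusion.}
For a given rule, let $W$ count the signs that are guessed wrongly and whose count is at least $\nu/4$. Set $W=0$ if $\|\Theta\|>1$. Conditionally on $\mathbb U$ as above, Steps 3 and 4 give
\[
\E W\ge M\Big(\frac7{16}-\frac4{13}-\frac1{3200}\Big)\ge\frac M8 .
\]
Since $W\le M$, the event $W\ge M/16$ has conditional probability at least $1/16$, and unconditional probability at least $1/32$. This holds for every rule. For sufficiently small $\varepsilon>0$, the probability is therefore at least $1/40$ for every rule in the actual experiment.

Apply this to the rule that takes the signs of $\hat\Gamma$. Each entry counted by $W$ contributes at least $\mu^2/16$ to $\|\hat\Gamma-\Gamma\|_F^2$. By \eqref{eq:cross}, the loss is at least $cM/n$ with probability at least $1/40$ under the prior. This proves (i).

For (ii), fix $w=1$, so that $M\ge c\min\{m^2,\sqrt{mp}\,d\}$, and omit all gates. Each child takes sources directly as its parents, with coefficients $\pm\mu$. The totals become rows of $A$, and $A$ is completed to rank $m$. When $\|\Theta\|\le1$, both $L$ and $L^{-1}$ have norm at most $2$, so the eigenvalues of $\Sigma$ lie in $[1/4,4]$. The event $W\ge M/16$ can occur only for such models, and the same argument applies. \hfill$\Box$

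\end{document}
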